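# Memoryless Supply and the Optimality of (s, S) Policies for Inventory Control with Uncertain Deliveries

Claude

*Autonomous unpublished manuscript*

**Keywords:** inventory control, setup cost, random capacity, random yield, K-convexity, average cost per unit time, optimality equation

**MSC 2020 Subject Classifications:** Primary: 90B05; Secondary: 90C40

## Abstract

For periodic-review inventory control with setup costs, we determine which kinds of unreliable supply preserve the optimality of $(s,S)$ policies. Holding and backordering costs are convex with polynomial growth. Demands are independent, have the corresponding moments, and may be negative. The delivery does not exceed the order, has a positive mean, and is stochastically nondecreasing and weakly continuous in the order size.

We prove that $(s,S)$ policies, with $s=-\infty$ allowed, are optimal for all such discounted problems if and only if the supply is *memoryless*. This means that each order is truncated by a random capacity $\xi$ with $P(\xi>t)=pe^{-\lambda t}$. Sufficiency follows from an exponentially weighted version of $K$-convexity. For stationary problems with memoryless supply, one more demand moment, and mean demand strictly between zero and the mean capacity, we also prove the average cost optimality equation and the average cost optimality of $(s,S)$ policies. Finally, for every other random capacity, and for every proportional yield that is not all-or-nothing, we construct a finite-horizon problem with time-dependent costs in which no optimal policy has even a reorder point.

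## 1 Introduction

The central structural result of inventory theory says that, with a setup cost and convex holding costs, one should order up to a level $S$ whenever the inventory is below a level $s$. Scarf [16] proved this for finite horizons, and Iglehart [10] treated average costs. Feinberg and Lewis [4, 5] obtained the average cost result for general non-negative demand from optimality inequalities for Markov decision processes. They proposed in [4] to establish optimality equations, to allow negative demand, and to study other inventory models. The first of these tasks was carried out for the classic model by Feinberg and Liang [6].

All of these results assume that an order arrives in full. The purpose of this paper is to find out exactly how far that assumption can be relaxed. Under the assumptions of Section 2 on costs, demands and deliveries, we prove the following.

1. If the supply is memoryless, then $(s,S)$ policies are optimal for finite-horizon problems and for stationary discounted problems (Theorem 5.1). Under a stability condition and a moment condition, they are also optimal for average costs, and the optimality equation holds (Theorem 5.3).
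2. For every other supply mechanism, no $(s,S)$ policy is optimal in some stationary problem with constant demand, linear holding and backordering costs, and a small discount factor (Theorem 6.2).
3. Among random capacities, a reorder point is guaranteed for all finite-horizon problems with time-dependent costs only in the memoryless case. Among proportional yields, it is guaranteed only in the all-or-nothing case (Theorem 6.3).

Memoryless supply describes a production run that starts with probability $p$ and is stopped by a failure with a constant hazard rate. Models of this kind are familiar from lot sizing with deterministic demand; see Porteus [14] and Groenevelt, Pintelon and Seidmann [8].

The literature on uncertain supply is large, and we refer to Yano and Lee [19] for a survey. Without setup costs, order-up-to policies are optimal under random capacity (Ciarallo, Akella and Morton [3]), and a reorder point exists under proportional yield (Henig and Gerchak [9]). With setup costs, the closest results are those of Parlar, Wang and Gerchak [13] and Özekici and Parlar [12]. They prove the optimality of $(s,S)$ policies when an order arrives either in full or not at all. For independent deliveries, this is the case $\lambda=0$. Helmes, Stockbridge and Zhu [20] obtain average cost optimal $(s,S)$ policies with random supplies in a continuous-review diffusion model. We know of no earlier multi-period $(s,S)$ theorem for periodic review with general demand, a setup cost, and partial deliveries.

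For a deterministic capacity, the $(s,S)$ structure is known to fail; see Chen and Lambrecht [2] and Gallego and Scheller-Wolf [7]. Rossi, Chen and Tarim [15] found a numerical instance with no reorder point. Section 6 shows that both failures occur for every capacity distribution that is not memoryless.

Section 2 defines the model, and Section 3 recalls the facts we use from dynamic programming. Section 4 introduces the class of functions that replaces the $K$-convex functions. Section 5 proves the optimality of $(s,S)$ policies, Section 6 proves the converse statements, and Section 7 concludes.

## 2 Model Definition

At epoch $n=0,1,\dots$ the decision-maker observes the inventory $x_n\in\mathbb R$ and orders $a_n\ge0$. A random amount $Y_n$ arrives at once. The demand $D_{n+1}$ then occurs, and unmet demand is backlogged:
$$y_n=x_n+Y_n,\qquad x_{n+1}=y_n-D_{n+1}.$$
Each demand is independent of everything that precedes it. Given the past and $a_n=a$, the delivery has the law of a random variable $Y(a)$. We call this family of laws the *supply mechanism*. The cost in period $n$ is
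$$K_n1_{\{a_n>0\}}+L_n(y_n).$$
A typical choice is $L_n(y)=\mathbb E\,h(y-D_{n+1})$ with $h$ convex. A cost per delivered unit is treated in Remark 5.4. Costs are discounted by a factor $\alpha\in(0,1]$. The following two groups of assumptions hold throughout.

**Assumptions (Y):**

1. $0\le Y(a)\le a$, and $\mathbb E\,Y(a)>0$ for $a>0$.
2. $Y(a)$ is stochastically nondecreasing in $a$.
3. The law of $Y(a)$ is weakly continuous in $a$.

**Assumptions (C):** There is $r\ge1$ such that, for all $n$,

1. $L_n$ is convex and non-negative, and $L_n(y)\to\infty$ and $L_n(y)=O(|y|^r)$ as $|y|\to\infty$;
2. $\mathbb E|D_n|^r<\infty$;
3. $K_n>0$ and $K_n\ge\alpha K_{n+1}$.

Assumption (C3) is the usual condition for time-dependent setup costs; see Veinott [18]. Two standard mechanisms satisfy (Y):

- a *random capacity*, $Y(a)=a\wedge\xi$, where $\xi\in[0,\infty]$ and $P(\xi>0)>0$;
- a *proportional yield*, $Y(a)=Za$, where $Z\in[0,1]$ and $P(Z>0)>0$.

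A yield is *all-or-nothing* if $Z$ has only one non-zero value.

**Definition 2.1** *The supply is called **memoryless** if it is a random capacity such that, for some $p\in(0,1]$ and $\lambda\ge0$,*
$$P(\xi>t)=pe^{-\lambda t},\qquad t\ge0.$$

The mean capacity is $p/\lambda$, which is infinite when $\lambda=0$. Reliable supply is the case $p=1$, $\lambda=0$.

A problem is *stationary* if $L_n=L$, $K_n=K$, and all demands have the law of a random variable $D$. We consider the expected total discounted cost over a finite horizon $N$. For stationary problems, we also consider the infinite-horizon discounted cost with $\alpha<1$, whose optimal value is denoted by $v_\alpha(x)$, and the average cost
$$w^\pi(x)=\limsup_{N\to\infty}\frac1N\,\mathbb E_x^\pi\sum_{n=0}^{N-1}\big[K1_{\{a_n>0\}}+L(y_n)\big].$$
Policies may be randomized and history-dependent. A policy is *optimal* if it minimizes the criterion for every initial state.

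**Definition 2.2** *Let $-\infty\le s\le S$, with $S$ real. The **$(s,S)$ rule** orders $S-x$ if $x<s$ and orders nothing otherwise. An $(s_n,S_n)$ policy uses such a rule at each epoch, and an $(s,S)$ policy always uses the same one. A decision rule has a **reorder point** if, for some $s\in[-\infty,\infty]$, it orders at all $x<s$ and at no $x>s$.*

The value $s=-\infty$ is needed because a small expected delivery may never justify the setup cost.

## 3 Known Results

For a continuous function $G$ that is bounded below, define
$$T_KG(x)=\inf_{a\ge0}\big\{K1_{\{a>0\}}+\mathbb E\,G(x+Y(a))\big\}.\tag{3.1}$$
The following facts hold for Borel models with non-negative costs; see Bertsekas and Shreve [1, Chapters 8 and 9]. All optimal values here are finite, since never ordering has a finite discounted cost.

**Theorem 3.1** *For the horizon $N$, the optimal costs $v_n$ from epoch $n$ onward satisfy $v_N=0$ and*
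$$v_n=T_{K_n}G_n,\qquad G_n(y)=L_n(y)+\alpha\,\mathbb E\,v_{n+1}(y-D_{n+1}).\tag{3.2}$$
*For a stationary problem with $\alpha<1$,*
$$v_\alpha=T_KG_\alpha,\qquad G_\alpha(y)=L(y)+\alpha\,\mathbb E\,v_\alpha(y-D).\tag{3.3}$$
*A policy that always attains these infima is optimal. Conversely, the first action of an optimal policy attains the corresponding infimum almost surely.*

The operator $T_K$ is monotone and commutes with translations and with the addition of constants. It therefore does not increase Lipschitz constants. If $L$ is $\Lambda$-Lipschitz, then $v_\alpha$ is $\Lambda/(1-\alpha)$-Lipschitz, because the same order quantities can be used from two initial states.

For reliable supply, Scarf [16] showed that $T_K$ preserves $K$-convexity. For differentiable functions, this is the inequality
$$\int_x^y[G'(x)-G'(t)]\,dt\le K,\qquad x<y.\tag{3.4}$$
It does not suffice when deliveries can be partial. A $K$-convex function may be nearly flat and then drop by $K$. An order placed just before the drop is then worth more than one placed far below it, which is unlikely to reach the drop.

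## 4 Main Structural Results

Throughout this section the supply is memoryless. We keep the outline of Scarf's induction and replace (3.4) with a weighted inequality.

**Definition 4.1** *Let $\kappa,\lambda\ge0$. A locally Lipschitz function $G$ is called **$(\kappa,\lambda)$-convex** if, for almost every $x$ and every $y>x$,*
$$\int_x^y e^{\lambda(y-t)}\,[G'(x)-G'(t)]\,dt\le\kappa.\tag{4.1}$$

Let $\eta$ be exponential with rate $\lambda$, with $\eta=\infty$ if $\lambda=0$. For $x\le y$ set
$$\Gamma(x,y)=G(x)-\mathbb E\,G((x+\eta)\wedge y)=-\int_x^ye^{-\lambda(t-x)}G'(t)\,dt.$$
Ordering from $x$ up to $y$ lowers the expected value of $G$ by $p\,\Gamma(x,y)$. Let $\ell(a)=\int_0^ae^{-\lambda t}dt$, so that $1-e^{-\lambda a}=\lambda\ell(a)$. With $y=x+a$, inequality (4.1) reads
$$\ell(a)G'(x)+\Gamma(x,x+a)\le\kappa e^{-\lambda a}.\tag{4.2}$$
We write $\mathrm{Lip}_R(G)$ for the Lipschitz constant of $G$ on $[-R,R]$. Let $\mathcal F$ be the set of locally Lipschitz functions with $\mathrm{Lip}_R(G)=O(R^{r-1})$ as $R\to\infty$. Convexity and (C1) give $L_n\in\mathcal F$.

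**Lemma 4.2**

(i) *Convex functions are $(0,\lambda)$-convex. If $G_i$ is $(\kappa_i,\lambda)$-convex and $c_i\ge0$, then $c_1G_1+c_2G_2$ is $(\kappa,\lambda)$-convex for all $\kappa\ge c_1\kappa_1+c_2\kappa_2$.*

(ii) *If $G\in\mathcal F$ is $(\kappa,\lambda)$-convex and $\mathbb E|D|^r<\infty$, then $\mathbb E\,G(\cdot-D)$ belongs to $\mathcal F$ and is $(\kappa,\lambda)$-convex.*

(iii) *A locally Lipschitz function that is a locally uniform limit of $(\kappa,\lambda)$-convex functions is $(\kappa,\lambda)$-convex.*

**Proof.** Statement (i) is immediate from (4.1). For a locally Lipschitz function, (4.2) is equivalent to the validity, for all $a>0$ and $x_1<x_2$, of
$$\ell(a)[G(x_2)-G(x_1)]+\int_{x_1}^{x_2}\Gamma(x,x+a)\,dx\le\kappa e^{-\lambda a}(x_2-x_1).$$
The left side is a linear functional of $G$ that is continuous for the uniform norm on $[x_1,x_2+a]$. This proves (iii). The family of these inequalities is translation invariant. Hence (ii) follows from Fubini's theorem and the bound
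$$\mathrm{Lip}_R(\mathbb E\,G(\cdot-D))\le\mathbb E\,\mathrm{Lip}_{R+|D|}(G).\tag{4.3}$$
∎

The next proposition is the key step.

**Proposition 4.3** *Let $K>0$ and $\kappa=K/p$. Suppose $G$ is $(\kappa,\lambda)$-convex and $G(x)\to\infty$ as $|x|\to\infty$. Let $z$ be the smallest minimizer of $G$. Then there are $-\infty\le s<S\le z$ such that:*

(i) *the $(s,S)$ rule attains the infimum in (3.1) for all $x$, and, if $s$ is finite, ordering up to $S$ at $x=s$ attains it as well;*

(ii) *$T_KG$ is $(\kappa,\lambda)$-convex;*

(iii) *$\mathrm{Lip}_R(T_KG)\le\mathrm{Lip}_R(G)$ for all $R\ge\max\{z,1\}$.*

**Proof.** Let $B(x)=\sup_{y\ge x}\Gamma(x,y)$ and $V=G-(B-\kappa)^+$. Then
$$T_KG=G-(pB-K)^+=(1-p)G+pV.\tag{4.4}$$
Put $\Phi(y)=\int_0^ye^{-\lambda t}G'(t)\,dt$, so that $\Gamma(x,y)=e^{\lambda x}[\Phi(x)-\Phi(y)]$. If $z'$ minimizes $G$ on $[x,\infty)$, then $\Gamma(z',y)\le0$ for all $y\ge z'$. Hence $M(x)=\min_{y\ge x}\Phi(y)$ is attained in $[x,z']$, and
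$$B(x)=e^{\lambda x}[\Phi(x)-M(x)].$$
The function $M$ is locally Lipschitz, and it is constant on every interval on which $B>0$. Therefore $B$ is locally Lipschitz and
$$B'=\lambda B+G'\quad\text{almost everywhere on }\{B>0\}.\tag{4.5}$$

Consider a point $x$ with $B(x)>\kappa$ at which (4.2) and (4.5) hold. Choose $a>0$ with $\Gamma(x,x+a)=B(x)$. By (4.2),
$$\ell(a)G'(x)+B(x)\le\kappa e^{-\lambda a}\le B(x)e^{-\lambda a}.$$
Thus $\ell(a)[G'(x)+\lambda B(x)]\le0$, which means that $B'(x)\le0$. So $B$ is nonincreasing on each component of the open set $\{B>\kappa\}$. A component cannot have a finite left endpoint, since $B$ would equal $\kappa$ there. As $B(z)=0$, it follows that
$$\{B>\kappa\}=(-\infty,s)\quad\text{for some }s\in[-\infty,z).$$

If $s=-\infty$, then $T_KG=G$ and all statements hold with $S=z$. Let $s$ be finite. Then $B(s)=\kappa$, and $M(s)=\Phi(S)$ for some $S\in(s,z]$. Since $B>0$ on $(-\infty,s]$, the function $M$ is constant there. Hence $B(x)=\Gamma(x,S)$ for all $x\le s$, and (i) follows from (4.4).

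For (ii), it suffices by (4.4) to show that $V$ is $(\kappa,\lambda)$-convex. For $x>s$, inequality (4.1) is inherited from $G$, because $V=G$ on $[s,\infty)$. On $(-\infty,s)$, equation (4.5) gives $V'=-\lambda B$. So $V'$ is nondecreasing there and is at most $-\lambda\kappa$. Let $x<s$. The part of the integral in (4.1) over $t<s$ is then non-positive. If $y>s$, the remaining part is at most
$$\int_s^ye^{\lambda(y-t)}[-\lambda\kappa-G'(t)]\,dt=\kappa+e^{\lambda(y-s)}[\Gamma(s,y)-\kappa]\le\kappa,$$
since $\Gamma(s,y)\le B(s)=\kappa$.

Finally, $T_KG(x)=\min\{G(x),\,K+\mathbb E\,G((x+\xi)\wedge S)\}$ for $x\le S$, and $T_KG(x)=G(x)$ for $x\ge S$. Since $S\le z$, this proves (iii). ∎

## 5 Optimality of (s, S) Policies under Memoryless Supply

**Theorem 5.1** *Let the supply be memoryless.*

1. *Every finite-horizon problem has an optimal $(s_n,S_n)$ policy.*
2. *In every stationary problem with $\alpha<1$, the functions $G_\alpha$ and $v_\alpha$ belong to $\mathcal F$ and are $(K/p,\lambda)$-convex. The $(s_\alpha,S_\alpha)$ policy given by Proposition 4.3 for $G_\alpha$ is optimal for the infinite horizon.*

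**Proof.** Suppose $v_{n+1}$ is zero, or is a non-negative $(K_{n+1}/p,\lambda)$-convex function in $\mathcal F$. By Lemma 4.2 and (C3), $G_n$ belongs to $\mathcal F$ and is $(K_n/p,\lambda)$-convex. It tends to infinity because $G_n\ge L_n$. Proposition 4.3 provides a minimizing $(s_n,S_n)$ rule and shows that $v_n$ is a $(K_n/p,\lambda)$-convex function in $\mathcal F$. Backward induction proves Statement 1.

In the stationary case, denote by $G^N$ and $v^N$ the functions $G_0$ and $v_0$ for the horizon $N$. They increase with $N$ and are bounded by $G_\alpha$ and $v_\alpha$. Let $G^\infty$ and $v^\infty$ be their limits. A minimizer $z^N$ of $G^N$ satisfies $L(z^N)\le G^N(0)\le G_\alpha(0)$. So $z^N\le R_0$ for some $R_0\ge1$ and all $N$. By (4.3) and Proposition 4.3(iii), for $R\ge R_0$,
$$\mathrm{Lip}_R(v^N)\le\mathrm{Lip}_R(G^N)\le\sum_{n=0}^\infty\alpha^n\,\mathbb E\,\mathrm{Lip}_{R+|D_1|+\dots+|D_n|}(L)=O(R^{r-1}).$$
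The convergence is therefore locally uniform, and both limits are $(K/p,\lambda)$-convex members of $\mathcal F$.

Monotone convergence gives $G^\infty=L+\alpha\mathbb E\,v^\infty(\cdot-D)$. The optimal order-up-to levels for $G^N$ do not exceed $R_0$, so we may also pass to the limit in $v^N=T_KG^N$ and obtain $v^\infty=T_KG^\infty$. By Proposition 4.3, an $(s,S)$ rule attains this infimum. Iterating the equation and using $v^\infty\ge0$, we see that this $(s,S)$ policy costs at most $v^\infty\le v_\alpha$. Hence it is optimal, $v^\infty=v_\alpha$, and $G^\infty=G_\alpha$. ∎

For average costs we follow the vanishing discount approach of Schäl [17] and Feinberg and Lewis [4], and we obtain an equation through equicontinuity, as in [6]. The general theorem of [4] does not apply directly. When $\lambda>0$, the expected one-step cost is bounded in $a$ and so is not inf-compact.

**Assumptions (A):** The problem is stationary, the supply is memoryless, $\mathbb E|D|^{r+1}<\infty$, and $0<\mathbb ED<p/\lambda$.

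Realize the deliveries through i.i.d. capacities $\xi_n$. Start an $(s,S)$ policy from the post-delivery level $y_0=y$, and let
$$\tau=\min\{n\ge1:\ a_n>0,\ \xi_n\ge a_n+1\}.$$
Then $y_\tau=S$.

**Lemma 5.2** *Let Assumptions (A) hold. For each $R>0$ there is a constant $C$ such that, whenever $-R\le s\le S\le R$ and $k\in\{r,r+1\}$,*
$$\mathbb E\sum_{n<\tau}(1+|y_n|)^{k-1}\le C(1+|y|)^k,\qquad y\in\mathbb R.$$

**Proof.** See the Appendix.

**Theorem 5.3** *Under Assumptions (A) the following statements hold.*

1. *The limit $w=\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)$ exists, is finite, does not depend on $x$, and equals the optimal average cost.*
2. *The pairs $(s_\alpha,S_\alpha)$ lie in a bounded subset of $\mathbb R^2$ for all $\alpha$ close to 1.*
3. *Let $(s,S)$ be a limit point of these pairs as $\alpha\uparrow1$. There is a non-negative $(K/p,\lambda)$-convex function $u$ such that*
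$$w+u(x)=\min_{a\ge0}\Big\{K1_{\{a>0\}}+\mathbb E\big[L(x+Y(a))+u(x+Y(a)-D)\big]\Big\}.\tag{5.1}$$
*The $(s,S)$ policy attains the minimum and is average cost optimal. So is its version that also orders up to $S$ at $x=s$.*

**Proof.** Below, $C$ denotes constants that do not depend on $\alpha$. Let $z_\alpha$ be the smallest minimizer of $G_\alpha$, and put
$$m_\alpha=\min G_\alpha=\min v_\alpha,\qquad H_\alpha=G_\alpha-m_\alpha,\qquad u_\alpha=v_\alpha-m_\alpha.$$
Then
$$u_\alpha=T_KH_\alpha,\qquad H_\alpha=L-(1-\alpha)m_\alpha+\alpha\,\mathbb E\,u_\alpha(\cdot-D).\tag{5.2}$$
We shall iterate (3.3) along processes with a fixed order-up-to level. The remainder terms $\alpha^n\mathbb E\,G_\alpha(y_n)$ then tend to zero, because $G_\alpha\in\mathcal F$ and $|y_n|\le|y_0|+|S|+\sum_{j\le n}|D_j|$.

We first bound the relative values. Let $|z|\le R$. Iterate (3.3), as an inequality, along the policy with $s=S=z$ up to the time $\tau$. Lemma 5.2 with $k=r+1$ gives
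$$G_\alpha(y)\le C(1+|y|)^{r+1}+\alpha G_\alpha(z),\tag{5.3}$$
where $C$ depends on $R$. Taking $y=z=0$ shows that $\bar w=\sup_\alpha(1-\alpha)m_\alpha$ is finite. By (5.2), $L(z_\alpha)\le\bar w$, so the points $z_\alpha$ are bounded. Now (5.3) with $z=z_\alpha$ yields
$$0\le u_\alpha(y)\le H_\alpha(y)\le C(1+|y|)^{r+1}.\tag{5.4}$$

We next prove Statement 2. Since $s_\alpha<S_\alpha\le z_\alpha$, only a lower bound on $s_\alpha$ is needed. Let $\Sigma_j=D_1+\dots+D_j$. We have $u_\alpha\ge H_\alpha1_{[s_\alpha,\infty)}$, so (5.2) implies
$$H_\alpha(0)\ge\sum_{j<n}\alpha^j\,\mathbb E\big[L(-\Sigma_j)\,1\{-\Sigma_i\ge s_\alpha\text{ for }1\le i\le j\}\big]-n\bar w.$$
Suppose $s_\alpha\to-\infty$ along a sequence $\alpha\uparrow1$. Fatou's lemma, Jensen's inequality and (5.4) then give
$$\sum_{j<n}[L(-j\,\mathbb ED)-\bar w]\le C\quad\text{for all }n.$$
This is impossible, since $\mathbb ED>0$ and $L$ tends to infinity.

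We turn to equicontinuity, for $\alpha$ close to 1. Let $|\delta|<\min\{1,S_\alpha-s_\alpha\}$. Run the $(s_\alpha,S_\alpha)$ policy from $y$. Run a second system from $y+\delta$, with the same demands and capacities, and let it order up to $S_\alpha$ exactly when the first system does. The two levels never differ by more than $|\delta|$, so these orders are positive. The levels coincide from the time $\tau$ on, and the setup costs are equal.

Equation (3.3) holds with equality along the first system and as an inequality along the second. By Lemma 5.2 with $k=r$,
$$G_\alpha(y+\delta)-G_\alpha(y)\le|\delta|\;\mathbb E\sum_{n<\tau}\mathrm{Lip}_{|y_n|+1}(L)\le C|\delta|(1+|y|)^r.$$
Thus the functions $H_\alpha$ are Lipschitz on each bounded interval, uniformly in $\alpha$. By Proposition 4.3(iii), so are the functions $u_\alpha$.

By the Arzelà–Ascoli theorem, every sequence $\alpha\uparrow1$ has a subsequence along which $(s_\alpha,S_\alpha)\to(s,S)$, $(1-\alpha)m_\alpha\to w$, and, locally uniformly, $H_\alpha\to H$ and $u_\alpha\to u$. The function $u$ is $(K/p,\lambda)$-convex by Lemma 4.2(iii). Dominated convergence, justified by (5.4), gives $H=L-w+\mathbb E\,u(\cdot-D)$.

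The inequalities $u_\alpha(x)\le K1_{\{a>0\}}+\mathbb E\,H_\alpha(x+Y(a))$ pass to the limit. So do the equalities in Proposition 4.3(i), which become
$$u(x)=H(x)\ \ (x\ge s),\qquad u(x)=K+\mathbb E\,H((x+\xi)\wedge S)\ \ (x\le s).$$
At $x=s$ they force $s<S$. Hence (5.1) holds, and both versions of the policy attain the minimum.

Since $u\ge0$, iterating (5.1) shows that both versions have average cost at most $w$. On the other hand, the upper Cesàro mean of a non-negative sequence dominates its upper Abel mean. So every policy satisfies
$$w^\pi(x)\ge\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha\ge w.$$
Thus $w$ is the optimal average cost and does not depend on the subsequence. Together with (5.4), this proves Statements 1 and 3. ∎

**Remark 5.4** Suppose each delivered unit costs $c>0$. We have $Y_n=y_n-y_{n-1}+D_n$ for $n\ge1$. Up to a constant, the added cost therefore amounts to replacing $L_n(y)$ with $L_n(y)+(1-\alpha)cy$, and with $L_n(y)+cy$ in a last period, as in [18]. Optimal policies keep the form given in Theorem 5.1 whenever the modified functions tend to infinity.

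The policies in Theorem 5.3 remain average cost optimal, with cost $w+c\,\mathbb ED$. Indeed, under a policy with finite average cost, $(1-\alpha)\sum_n\alpha^n\mathbb E|y_n|$ is bounded as $\alpha\uparrow1$. The Abel mean of its purchasing costs thus tends to $c\,\mathbb ED$, which gives the lower bound. Under an $(s,S)$ policy, $y_n\le\max\{x,S\}+\max_{0\le j\le n}(\Sigma_j-\Sigma_n)$. The right side has mean $o(n)$ because $\mathbb ED>0$, so the average purchasing cost is at most $c\,\mathbb ED$.

## 6 Necessity of Memoryless Supply

The proof of Proposition 4.3 uses the fact that, under memoryless supply, the ranking of two order-up-to levels does not depend on the initial inventory. We now exploit the failure of this property for other capacities.

For a random capacity, write $\bar F(t)=P(\xi>t)$, $p=\bar F(0)$, and $q(a)=\mathbb E(a\wedge\xi)=\int_0^a\bar F(t)\,dt$. For $\delta>0$, and for $z>0$ with $\bar F(z)>0$, define
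$$\Theta_\delta(z)=\frac{\int_0^\delta\bar F(z+t)\bar F(2\delta-t)\,dt}{\int_0^{2\delta}\bar F(z+t)\,dt}.$$

**Lemma 6.1** *If the capacity is not memoryless, there are $0<\delta<z_0<z_1<z_0+\delta$ such that $\bar F(z_1)>0$ and $\Theta_\delta(z_0)$, $\Theta_\delta(z_1)$ are distinct points of $(0,\bar F(2\delta))$.*

**Proof.** As $\delta\downarrow0$, we have $\theta_\delta:=\Theta_\delta(2\delta)\to p/2$ and $\bar F(2\delta)\to p$. Let $\delta$ be small enough that $\theta_\delta<\bar F(2\delta)$. The function $\Theta_\delta$ is positive and continuous on the open interval $\{z>\delta:\bar F(z)>0\}$. If it is not constant there, it is not constant on the component of $\{\Theta_\delta<\bar F(2\delta)\}$ that contains $2\delta$. That component then contains suitable points $z_0$ and $z_1$.

It remains to consider the case in which $\Theta_\delta$ is constant for all small $\delta$. Put $\omega_\delta(t)=\bar F(2\delta-t)1_{\{t<\delta\}}-\theta_\delta$ for $t\in[0,2\delta]$. Then
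$$\int_0^{2\delta}\bar F(z+t)\,\omega_\delta(t)\,dt=0\quad\text{for all }z>\delta,$$
the equality being trivial where $\bar F(z)=0$. Multiply by a smooth function $\rho(z)$ with compact support in $(0,\infty)$ and integrate. Taylor's formula for $\rho$ gives, as $\delta\downarrow0$,
$$\Big(\int\omega_\delta\Big)\int\bar F\rho-\Big(\int t\,\omega_\delta(t)\,dt\Big)\int\bar F\rho'=O(\delta^3).$$
Here $\int t\,\omega_\delta(t)\,dt=-p\delta^2/2+o(\delta^2)$. Therefore $\int\bar F\rho'=\lambda_\delta\int\bar F\rho+O(\delta)$, where $\lambda_\delta$ does not depend on $\rho$.

Choosing one $\rho$ with $\int\bar F\rho\ne0$ shows that $\lambda_\delta$ has a finite limit $\lambda$. Hence $\bar F'=-\lambda\bar F$ on $(0,\infty)$ in the sense of distributions. Since $\bar F$ is right-continuous and nonincreasing, $\bar F(t)=pe^{-\lambda t}$ with $\lambda\ge0$. This contradicts the hypothesis. ∎

Both counterexamples for capacities use the same function with two local minima. Given the numbers in Lemma 6.1, write $\Theta=\Theta_\delta$ and set
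$$d=2\delta,\qquad b=K/q(\delta),\qquad f(y)=by^-.$$
Then $T_Kf(x)=bx^--(bq(x^-)-K)^+$. For $\theta\in(0,\bar F(2\delta))$ let
$$\Psi(y)=T_Kf(y-d)+b(1-\theta)y^+.\tag{6.1}$$
This function is non-negative, $b$-Lipschitz, and nonincreasing on $(-\infty,0]$. Almost everywhere,
$$\Psi'(y)=\begin{cases}b[\bar F(2\delta-y)-\theta]>0,&0<y<\delta,\\ -b\theta<0,&\delta<y<d,\\ b(1-\theta)>0,&y>d.\end{cases}$$
For an initial level $-z<0$ with $\bar F(z)>0$, compare the order-up-to levels $y\ge0$ and $0$ through
$$J(z,y)=\mathbb E\,\Psi((\xi-z)\wedge y)-\mathbb E\,\Psi((\xi-z)\wedge0)=\int_0^y\bar F(z+t)\Psi'(t)\,dt.$$
The formula for $\Psi'$ shows that
$$J(z,d)\text{ has the sign of }\Theta(z)-\theta,\tag{6.2}$$
and that, for every $y^*\in(0,\delta]$,
$$J(z,y^*)>0,\qquad\inf_{y\ge y^*}J(z,y)=\min\{J(z,y^*),J(z,d)\}.\tag{6.3}$$

**Theorem 6.2** *Suppose the supply mechanism satisfies (Y) and is not memoryless. For every $K>0$ there is a stationary problem with a constant positive demand, $L(y)=by^-+hy^+$ for some $b,h>0$, and $\alpha\in(0,1)$, in which no $(s,S)$ policy is optimal for the infinite-horizon discounted cost.*

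After a translation of the state, this $L$ is the usual linear end-of-period holding and backordering cost.

**Proof.** Assume that every such problem has an optimal $(s,S)$ policy. We show first that the mechanism is a random capacity.

Fix $\varepsilon\in(0,1)$ and let $\varphi(y)=y^-+\varepsilon y^+$. For $k=2,3,\dots$ take $L=k\varphi$, $\alpha=1/k$ and $D=1$, and let $(s_k,S_k)$ be optimal. By Section 3, the function $G_\alpha-k\varphi$ is 2-Lipschitz.

Fix $z>0$. At the level $-z$, ordering $z$ lowers the expected value of $G_\alpha$ by at least $(k-2)\mathbb EY(z)$. This exceeds $K$ for large $k$. The policy must then order, so $a_k:=S_k+z>0$. Since $z$ is arbitrary, $\liminf S_k\ge0$. The optimality of $a_k$ gives, for every $a\ge0$,
$$\mathbb E\,\varphi(Y(a_k)-z)-\tfrac2k\,\mathbb EY(a_k)\le\mathbb E\,\varphi(Y(a)-z)+\tfrac2k\,\mathbb EY(a).\tag{6.4}$$
With $a=0$ and $\varphi(y)\ge\varepsilon y$, this yields $(\varepsilon-2/k)\,\mathbb EY(a_k)\le(1+\varepsilon)z$. If $\limsup S_k>\sigma>0$, then (Y2) implies $\varepsilon\,\mathbb EY(\sigma)\le(1+\varepsilon)z$ for all $z>0$, which contradicts (Y1). Hence $S_k\to0$ and $a_k\to z$.

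Let $k\to\infty$ in (6.4), using (Y3), and then let $\varepsilon\downarrow0$. We obtain
$$\mathbb EY(z)\ge\mathbb E[Y(a)\wedge z].$$
For $a>z$, the variable $Y(z)$ is stochastically smaller than $Y(a)\wedge z$ by (Y1) and (Y2). So the two have the same law. Consequently $P(Y(a)>t)$ does not depend on $a>t$. It is the tail of a random variable $\xi\in[0,\infty]$, and $Y(a)$ has the law of $a\wedge\xi$.

This capacity is not memoryless, so Lemma 6.1 applies. Choose $\theta$ strictly between $\Theta(z_0)$ and $\Theta(z_1)$. By (6.2), the two points can be relabeled $z_+$ and $z_-$ so that
$$J(z_+,d)>0>J(z_-,d).$$
Take $D=d$ and $L(y)=by^-+\alpha b(1-\theta)y^+$. Let $S_\alpha$ be the order-up-to level of an optimal $(s,S)$ policy, and let $\alpha\downarrow0$. We have
$$G_\alpha=f+\alpha\Psi_\alpha,\qquad\Psi_\alpha(y)=v_\alpha(y-d)+b(1-\theta)y^+.$$
Since $G_\alpha\ge f$, we have $v_\alpha\ge T_Kf$. Using the best action for $f$ once and never ordering again shows that $v_\alpha\to T_Kf$ locally uniformly. Thus $\Psi_\alpha\ge\Psi$, and $\Psi_\alpha\to\Psi$ locally uniformly.

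Let $z\in\{z_+,z_-\}$. Since $bq(z)>K$, we have $v_\alpha(-z)<f(-z)\le G_\alpha(-z)$ for small $\alpha$. So the policy orders at $-z$, and $S_\alpha$ minimizes $\mathbb E\,G_\alpha((\xi-z)\wedge y)$ over $y\ge-z$. For $\alpha<1/2$, the function $G_\alpha$ is strictly decreasing on $(-\infty,0]$, and therefore $S_\alpha\ge0$.

The term $\mathbb E\,f((\xi-z)\wedge y)$ is constant for $y\ge0$. Hence $S_\alpha$ minimizes $\mathbb E\,\Psi_\alpha((\xi-z)\wedge y)$ over $y\ge0$. Comparison with $y=0$ and $y=d$ gives
$$J(z,S_\alpha)\le\min\{0,J(z,d)\}+o(1).$$
For $z=z_+$, this and (6.3) force $S_\alpha\to0$. For $z=z_-$, we then get $0\le J(z_-,d)$, a contradiction. ∎

One may hope that a reorder point survives even when the order-up-to level depends on the state. The next theorem rules this out for both standard mechanisms.

**Theorem 6.3** *Suppose the supply is a random capacity that is not memoryless, or a proportional yield that is not all-or-nothing. Then there is a finite-horizon problem with $\alpha=1$, deterministic demands, piecewise linear functions $L_n$, and nonincreasing setup costs that has the following property. For some levels $x''<x'$, every optimal policy orders at epoch 0 in the state $x'$ and does not order in the state $x''$.*

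**Proof.** We take all demands to be zero. Any other deterministic demands can be accommodated by translating the functions $L_n$. For a function $G$, let
$$\Delta G(x)=G(x)-\inf_{a\ge0}\mathbb E\,G(x+Y(a)).$$
By Theorem 3.1, it suffices to arrange that
$$\Delta G_0(x'')<K_0<\Delta G_0(x').\tag{6.5}$$

If continuous functions decrease pointwise to a function that satisfies (6.5), then they eventually satisfy it too. This is because a decreasing limit commutes with the infimum over $a$. For the same reason, if $\varepsilon|y|$ is added to every $L_n$, the resulting function $G_0$ decreases to the original one as $\varepsilon\downarrow0$. We may therefore use non-negative convex functions $L_n$ that do not tend to infinity.

*Random capacity.* Use (6.1) with $\theta=\Theta(z_0)$, and set $x'=-z_0$ and $x''=-z_1$. By (6.2) and (6.3),
$$J(z_0,\cdot)\ge0,\qquad J(z_0,d)=0,\qquad J(z_1,d)\ne0.$$
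We build the problem backward in time. The last period has the setup cost $\beta K$ and the cost function $\beta f(y-d)$, where $\beta\in(0,1)$. The period before it has the setup cost $K$ and the cost function $My^-+\beta b(1-\theta)y^+$. Its function $G_n$ is
$$H(y)=My^-+\beta\Psi(y).$$
Let $g(x,y)=H(x)-\mathbb E\,H((x+\xi)\wedge y)$, and choose $M$ so that $g(x',0)=K$. As $\beta\downarrow0$, we have $M\to K/q(z_0)>0$. Fix $\beta$ so small that $M\bar F(z_0)\ge2\beta b$ and $\beta b\delta\le K$.

The function $H$ decreases on $(-\infty,0]$. So for $x\le0$,
$$\Delta H(x)=Mq(-x)+\beta\sup_{y\ge0}\big[\Psi(x)-\mathbb E\,\Psi((x+\xi)\wedge y)\big].$$
The supremum is $2b$-Lipschitz in $x$, and hence $\Delta H$ is nonincreasing on $[x',0]$. For $x\ge0$, we have $\Delta H(x)\le\beta b\delta\le K$. Since $g(x',y)=K-\beta J(z_0,y)$ for $y\ge0$, we conclude that
$$g(x',0)=g(x',d)=K,\qquad\Delta H\le K\text{ on }[x',\infty).\tag{6.6}$$

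Insert $k-1$ earlier periods with $L_n=0$ and the setup cost $K$. The optimal cost from the first of them onward is $H_k=T_K^kH$. These functions are non-negative, decrease with $k$, and have a common Lipschitz constant $\Lambda$. By (6.6), they equal $H$ on $[x',\infty)$. Define $g_k$ from $H_k$ as $g$ was defined from $H$. Then
$$g_k(x'',y)\le K+\varepsilon_k\ \text{ for all }y\ge x'',\qquad\varepsilon_k:=H_k(x'')-H_{k+1}(x'')\to0.$$
For $y,\tilde y\ge x'$, the difference $g_k(x'',y)-g_k(x'',\tilde y)$ depends only on the values of $H_k$ on $[x',\infty)$. It is therefore the same as for $g$. Thus, for $y\ge x'$,
$$g_k(x'',y)\le K+\varepsilon_k-\gamma(y),\qquad\gamma(y):=\max\{g(x'',0),g(x'',d)\}-g(x'',y).$$

Let $\bar y\in\{0,d\}$ be the order-up-to level that is worse at $x''$. We choose $y^*\in[x',\bar y)$ as follows.

- If $J(z_1,d)<0$, then $\bar y=0$. Take $y^*=x'$. On $[x',0]$ we have $\gamma\ge-\beta J(z_1,d)$.
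- If $J(z_1,d)>0$, then $\bar y=d$. Take $y^*\in(0,\delta)$ with $\bar F(z_1+y^*)>0$. On $[y^*,d]$ we have $\gamma=\beta J(z_1,\cdot)$, and (6.3) applies.

In both cases $\gamma\ge\gamma_0>0$ on $[y^*,\bar y]$. Also $q(z_1+y^*)<q(z_0+\bar y)$, because $z_1-z_0<\delta<z_0$ and $\bar F(z_1+y^*)>0$.

Finally add the epoch 0, with
$$L_0(y)=\nu(\bar y-y)^++\Lambda(y-\bar y)^+,\qquad0<\nu\le\gamma_0/q(z_1+\bar y),$$
and with a setup cost satisfying
$$K+\nu q(z_1+y^*)<K_0<K+\nu q(z_0+\bar y).$$
The function $G_0=L_0+H_k$ is nondecreasing on $[\bar y,\infty)$, so levels above $\bar y$ need not be considered.

At $x'$, ordering up to $\bar y$ saves $K+\nu q(z_0+\bar y)>K_0$. At $x''$, ordering up to $y\le y^*$ saves at most $K+\varepsilon_k+\nu q(z_1+y^*)$, and ordering up to $y\in[y^*,\bar y]$ saves at most $K+\varepsilon_k$. So (6.5) holds for large $k$.

*Proportional yield.* After rescaling the orders, we may assume that $\operatorname{ess\,sup}Z=1$. Then $P(0<Z<1)>0$. Put $p=P(Z>0)$, and choose $\delta\in(0,1)$ with
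$$p':=P\Big(Z>\frac{1-\delta}{1+2\delta}\Big)<p.$$
Let all setup costs equal $K$. Let the last cost function be $My^-$, and let the intermediate ones be zero.

If $\varphi\ge0$ is continuous and vanishes on $[0,\infty)$, then letting $a\to\infty$ shows that $T_K\varphi=\min\{\varphi,K+(1-p)\varphi\}$. So, as the horizon grows, $v_1$ decreases to $\min\{My^-,K/p\}$. It is therefore enough to verify (6.5) for
$$G_0(y)=\min\{My^-,K/p\}+L_0(y),\qquad L_0(y)=\nu(\delta-y)^++\Lambda(y-\delta)^+.$$
Choose $\nu>0$ and then $\Lambda$ so that
$$\frac{p'K}{p}+\nu(1+\delta)<K,\qquad\Lambda\,\mathbb E\big((1+2\delta)Z-1-\delta\big)^+\ge\frac Kp+\nu(1+\delta).$$
Set $x''=-1$ and $x'=-K/(pM)$, with $M$ so large that $|x'|<\delta$.

At $x''$, an order $a\le1+2\delta$ lifts the inventory above $x'$ with probability at most $p'$. It thus saves at most $p'K/p+\nu(1+\delta)<K$. A larger order saves nothing, by the choice of $\Lambda$. At $x'$, the order $a=\delta$ saves at least
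$$\frac Kp\,P(\delta Z\ge|x'|)+\nu\delta\,\mathbb EZ.$$
This tends to $K+\nu\delta\,\mathbb EZ>K$ as $M\to\infty$. Hence (6.5) holds for large $M$. ∎

An all-or-nothing yield becomes memoryless, with $\lambda=0$, once the orders are rescaled. Theorems 5.1, 6.2 and 6.3 therefore combine into the following characterization.

**Corollary 6.4** *For a supply mechanism satisfying (Y), the following are equivalent:*

(a) *the supply is memoryless;*

(b) *every stationary infinite-horizon discounted problem satisfying (C) has an optimal $(s,S)$ policy.*

*Moreover, a random capacity guarantees an optimal policy with reorder points in every finite-horizon problem satisfying (C) if and only if it is memoryless. A proportional yield does so if and only if it is all-or-nothing.*

## 7 Conclusions

Within the class described by Assumptions (Y), the discounted cost optimality of $(s,S)$ policies is guaranteed for exactly one two-parameter family of supply mechanisms. For this family, $(\kappa,\lambda)$-convexity plays the role of $K$-convexity. Under Assumptions (A), the relative value function is continuous, the optimality equation holds, and both versions of the $(s,S)$ policy are average cost optimal. These properties were anticipated in [4] for reliable supply. Here they hold with partial deliveries and with demand of either sign.

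Two questions are not settled by our results. Theorem 6.2 uses small discount factors, so it does not show that memoryless supply is necessary under the average cost criterion. Theorem 6.3 uses time-dependent costs, so it does not identify the mechanisms that guarantee a reorder point in stationary infinite-horizon problems.

## A Appendix: Proof of Lemma 5.2

We use a standard drift argument; see Meyn and Tweedie [11, Chapter 14]. All constants below are uniform over $-R\le s\le S\le R$. Let $W(y)=\operatorname{dist}(y,[-R,R])^k$. For every $b\ge0$,
$$W(y_1)\le W(y-D_1+\xi_1\wedge b).\tag{A.1}$$
To see this, put $x=y-D_1$. If $x\ge-R$, the distance from $y_1$ to $[-R,R]$ is $(x-R)^+$. If $x<-R$, an order is placed and the distance is $(-R-x-\xi_1)^+$.

For $y>0$, use (A.1) with $b=0$. For $y\le0$, use a fixed $b$ with $\mathbb E(\xi\wedge b)>\mathbb ED$, which exists because $\mathbb ED<p/\lambda$. For $|y|\ge1$,
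$$|W(y+t)-W(y)|\le k|t|(1+|t|)^{k-1}|y|^{k-1}.$$
By dominated convergence, the ratio
$$\frac{\mathbb E\,W(y-D+\xi\wedge b)-W(y)}{|y|^{k-1}}$$
tends to $-k\,\mathbb ED$ as $y\to\infty$, and to $-k[\mathbb E(\xi\wedge b)-\mathbb ED]$ as $y\to-\infty$. Both limits are negative. So there are $\gamma>0$, $C_1$, and $R_1\ge R$ such that
$$\mathbb E\,W(y_1)\le W(y)-\gamma(1+|y|)^{k-1}+C_11_{\{|y|\le R_1\}}.\tag{A.2}$$

Choose $\varepsilon>0$ with $P(\varepsilon<D<1/\varepsilon)>0$, and an integer $n_0>2R_1/\varepsilon$. Suppose $|y|\le R_1$ and the next $n_0$ demands lie in $(\varepsilon,1/\varepsilon)$. Then an order is placed by the epoch $n_0$, and the first order is at most $2R_1+1/\varepsilon$. Hence
$$P(\tau\le n_0)\ge\sigma:=P(\varepsilon<D<1/\varepsilon)^{n_0}\,pe^{-\lambda(2R_1+1/\varepsilon+1)}>0.$$
By the Markov property, from any initial level the expected number of epochs $n<\tau$ with $|y_n|\le R_1$ is at most $n_0/\sigma$. Sum (A.2) over $n<\tau\wedge N$ and let $N\to\infty$. This gives
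$$\gamma\,\mathbb E\sum_{n<\tau}(1+|y_n|)^{k-1}\le W(y)+C_1n_0/\sigma,$$
which proves the lemma. ∎
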